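# The optimal sample exponent for learning complete acyclic CP-nets from noisy uniformly random comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yao, Xiong, Liu and Wu gave an algorithm that learns a Conditional Preference Network (CP-net) from noisy comparisons, with a theorem that its output converges in mean to the target. We determine how many samples this convergence requires in the worst case, for complete acyclic targets. Let the $n$ variables be binary, let the samples be uniformly random comparable pairs, and fix the noise level $p<1/2$ and $\varepsilon\in(0,1/2)$. Up to factors polynomial in $n$, expected difference $\varepsilon$ from the target takes $(4/9^{\varepsilon})^n$ samples. Our algorithm attains this bound in time $O(n^2)$ per sample without knowing $p$. In contrast, every learner that uses only pairs differing on one variable needs $4^{(1-\varepsilon)n}/\mathrm{poly}(n)$ samples. We also obtain the optimal exponent for every fixed domain size and every indegree bound that tends to infinity. For a constant indegree bound, a gap in the exponent remains.

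*Keywords:* Preference learning; Conditional preference networks; Noisy samples; Sample complexity; Minimax lower bounds

## 1. Introduction

Preferences over outcomes with many attributes are too numerous to list, so preference learning relies on compact models. A CP-net [2] is such a model. For each variable, it states how the ranking of the values depends on the values of some parent variables. A passive learner has to recover these statements from observed comparisons, some of which are wrong.

In the model of Liu et al. [1], a sample is a random pair of outcomes that the target CP-net $N_0$ compares. It is reported in the wrong direction with probability $p<1/2$. A *swap* is a pair of outcomes differing on one variable, and $\mathrm{diff}(N_0,N)$ is the fraction of swaps that the learned net $N$ gets wrong. Theorem 1 of [1] states that, for a sample set $S$,

$$\lim_{|S|\to\infty}\mathbb E\,\mathrm{diff}(N_0,N)=0. \tag{1}$$

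This does not say how $|S|$ must grow with the number $n$ of variables. Once the algorithm of [1] detects a dependence, it takes a separate vote on every swap of the variable concerned. With uniformly drawn binary outcomes, a given swap may occur only once in order $4^n$ samples.

To do better, we use comparisons between distant outcomes. These can mislead, because the better outcome may have the worse value on many variables. Our main observation is that a table which is wrong on many swaps must contradict a correct table on many distant pairs. Candidate tables can therefore be tested against one another.

Suppose that $N_0$ is complete and acyclic, and that each variable has $q$ values and at most $k\ge2$ parents. Suppose also that, before conditioning on comparability, the two outcomes differ on each variable independently with probability $\alpha\le 1-1/q$ and are otherwise uniform. The uniform distribution on pairs is the case $\alpha=1-1/q$. For a target difference $\varepsilon$, put

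$$h=(1-2\varepsilon)n,\qquad M=\frac{q^{\min(k,h)}}{(1-\alpha)^{h}\,(1-\alpha/2)^{n-h}}, \tag{2}$$

and assume $3\le h\le n-1$. Throughout, $C_q$ and $c_q$ denote positive constants depending only on $q$. We make three contributions.

1. We give an algorithm that reaches expected difference $\varepsilon$ with $C_q\alpha^{-5}(1-2p)^{-2}M\ln n$ samples. Its analysis also gives a finite-sample form of (1) for complete acyclic nets, with arbitrary finite domains and any distribution of full support.
2. We prove that every learner needs $c_q\alpha^2n^{-3}(1+2\alpha q^{1-k})^{-h}M$ samples in the worst case. For fixed $q,p$ and $\alpha\ge1/n$, the two bounds agree up to a polynomial factor when $k\ge1+\log_q n$. They agree up to $e^{o(n)}$ whenever $k\to\infty$.
3. We prove that a learner using only the swaps in its sample needs $c_q\alpha^3n^{-3}M\big(\frac{1-\alpha/2}{1-\alpha}\big)^{2\varepsilon n}$ samples. For fixed $q,p,\alpha,\varepsilon$, this is exponentially more than our algorithm uses.

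Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents and analyses the algorithm. Section 5 compares it with other learners by proving the two lower bounds. Section 6 concludes.

## 2. Related work

We group the earlier approaches by the information they use.

### 2.1. Query based approaches

Koriche and Zanuttini [4] learn acyclic CP-nets from membership and equivalence queries. Alanazi, Mouhoub and Zilles [5] study the VC and teaching dimensions over swaps. They give near-optimal membership query algorithms and also treat some corrupted answers. A learner with membership queries chooses its comparisons, which ours cannot do.

### 2.2. Approaches based on restricted samples

Dimopoulos, Michael and Athienitou [3] show that fitting an acyclic CP-net to comparisons is intractable in general. They give a PAC learner for noise-free comparisons that are transparently entailed, a class that includes swaps. Chevaleyre et al. [6] study further learnability questions, and Lang and Mengin [7] treat nets without edges. Labernia et al. [8] give an online algorithm with an approximation guarantee for noisy swaps. Gimenez and Mengin [9] learn from sales histories instead of comparisons.

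### 2.3. Approaches based on arbitrary noisy comparisons

The closest work is [1], whose noise model, error measure and majority vote we keep. The later method of [10] handles inconsistent comparisons by learning the preference graph on the whole outcome space. We know of no earlier matching upper and lower sample bounds in the model of [1].

Several of our tools have earlier sources. Lemma 1 is the observation behind the ordering queries of Boutilier et al. [2]. Choosing variables one at a time, from the pairs that agree on those already chosen, is standard for lexicographic models [11]. Selection by pairwise tests follows the Scheffé and minimum distance methods of density estimation [12]. The lower bounds use Assouad's method [13] and a Gray code orientation of the kind familiar from Klee–Minty cubes [14].

Our work differs from the approaches above in three ways. (1) The comparisons are both noisy and unrestricted. (2) The upper bound rests on a count of the distant pairs that expose a wrong table (Lemma 2). (3) The lower bound comes from nets that show this count to give the right exponent (Lemmas 3 and 4).

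## 3. Background on CP-nets

Let $V$ be a set of $n$ variables. Each $X\in V$ has a domain $Dom(X)$ of size $q_X$, where $2\le q_X\le q$. An outcome $o\in\Omega$ assigns a value to every variable, and $o[U]$ is its restriction to $U\subseteq V$.

**Definition 1** ([2]). A *complete CP-net* gives each variable $X$ a parent set $Pa(X)$ and, for each assignment to $Pa(X)$, a total order on $Dom(X)$. It is *acyclic* if the parent graph is acyclic, and *$k$-bounded* if $|Pa(X)|\le k$ for all $X$.

The target $N_0$ is always complete, acyclic and $k$-bounded. The choice $k=n-1$ imposes no bound.

An *improving flip* changes one variable to a value that is better given the current values of its parents. We write $o\succ_N o'$ if a nonempty sequence of improving flips leads from $o'$ to $o$. For acyclic $N$, this is a strict partial order and coincides with entailment [2].

**Definition 2** ([1]). An *$X$-swap* is an unordered pair of outcomes that differ on $X$ only. The *difference* $\mathrm{diff}(N_0,N)$ is the fraction of all swaps to which the tables of $N$ fail to give the orientation given by $N_0$.

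Thus diff is a weighted average of the error fractions of the $n$ variables. The weights are $1/n$ when all domains have the same size. In the lower bounds, the output $N$ may be cyclic or incomplete, provided that it gives each swap at most one orientation.

**Example 1** ([2]). A diner prefers fish soup $f$ to vegetable soup $v$. She prefers white wine $w$ with $f$, and red wine $r$ with $v$. The resulting order is $fw\succ fr\succ vr\succ vw$.

## 4. Learning CP-nets using pairwise tests

The algorithm adds one variable per round. We first describe a single round, in which $U\subsetneq V$ is the set of variables already chosen. The round uses two fresh batches of samples: $A$ to build tables and $B$ to choose among them.

### 4.1. Learning conditional preference rules

A *candidate* is a pair $c=(X,P)$ with $X\notin U$, $P\subseteq U$ and $|P|=\min(k,|U|)$. It *covers* a pair of outcomes $o,o'$ if they agree on $U$ and differ on $X$. The *cell* of a covered pair is $(o[P],\{o[X],o'[X]\})$.

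The table of $c$ orders the two values in each cell by a majority vote among the covered samples of $A$ in that cell. Ties are broken by a fixed default order. On a covered pair, $c$ *predicts* that the better outcome is the one whose $X$-value won the vote. Every $X$-swap is covered, and $\mathrm{err}(c)$ denotes the fraction of $X$-swaps on which the prediction disagrees with $N_0$.

**Lemma 1.** *For every $U\subsetneq V$ there is a candidate $c^*=(Y,P)$ with $Pa(Y)\subseteq P$ and the following property. Whenever $c^*$ covers a pair $o\succ_{N_0}o'$, the net $N_0$ prefers $o[Y]$ to $o'[Y]$ given $o[P]$.*

**Proof.** Let $Y$ be the first variable outside $U$ in a topological order of $N_0$. All earlier variables lie in $U$, so $Pa(Y)$ extends to an admissible set $P$.

Consider an improving sequence from $o'$ to $o$. If some variable before $Y$ moves, take the topologically first one that does. Its parents are constant, so it cannot return to its initial value. This contradicts $o[U]=o'[U]$. Hence the parents of $Y$ are constant, and $Y$ moves upward in one fixed order. ∎

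The lemma does not require $U$ to be closed under taking parents. It therefore remains available after mistakes in earlier rounds.

### 4.2. Learning conditional preference dependency

For candidates $c$ and $c'$, consider the samples of $B$ that both cover and on which their predictions differ. Let $T(c,c')$ be the number of these samples that agree with $c$, minus the number that agree with $c'$. Define

$$\mathrm{score}(c)=\max_{c'}T(c',c).$$

Scores are nonnegative, since $T(c,c)=0$. We choose a candidate of least score.

### 4.3. Algorithm

**Algorithm 1.** Learning a CP-net using pairwise tests

```
Input: m samples, indegree bound k, depth d with 1 ≤ d ≤ n
Output: CP-net N
01  U = ∅
02  For i = 1, ..., d
03    ℓ = d − i + 1
04    Take unused batches A and B, each of size ⌊m/(2ℓ(ℓ+1))⌋
05    Build the table of every candidate from A
06    Using B, choose a candidate (X, P) of least score
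07    Give X the parent set P and the table of this candidate,
      replacing each intransitive row by the default order
08    U = U ∪ {X}
09  End
10  Give each variable outside U no parents and a uniformly random order
```

There are enough samples because $\sum_{\ell\ge1}1/(\ell(\ell+1))=1$. The output is always complete, acyclic and $k$-bounded. The algorithm is given neither the noise level nor the sampling distribution.

### 4.4. An example

**Example 2.** Draw the six comparisons of Example 1 uniformly. The candidates in the first round are soup and wine, both without parents. The four pairs covered by soup all favor $f$. Of the four pairs covered by wine, two favor $w$ and two favor $r$.

Suppose the votes put $f$ above $v$ and $w$ above $r$. The two tables then conflict only on $fr\succ vw$, where soup is right. Each sample of $B$ adds $(1-2p)/6$ on average to $T(\text{soup},\text{wine})$, so soup is chosen with high probability when $B$ is large. The deciding pair is not a swap.

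### 4.5. Computational complexity analysis

Let $H$ be the largest number of candidates in a round. Then

$$n\le H\le n^{1+\min(k,d)},\qquad\text{and } H=n \text{ if } k=n-1. \tag{3}$$

Store in a trie only the rows that receive a vote. Each sample is used in at most one round. For fixed $q$, it costs $O(n)$ operations per candidate and $O(H^2)$ updates of $T$. The total time is $O((m+n)H^2)$, which is $O((m+n)n^2)$ when no indegree bound is imposed.

### 4.6. Properties of the algorithm

We use the oracle of [1, Definition 5], with the conditioning on comparability made explicit.

**Definition 3.** Let $D$ be a distribution that gives positive probability to every unordered pair of distinct outcomes. The oracle $RN(D,N_0,p)$ draws a pair from $D$ conditioned on being comparable in $N_0$. It reports the true direction with probability $1-p$ and the reverse otherwise. Calls are independent.

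Put $\gamma=1-2p>0$ and $R=\{(o,o'):o\succ_{N_0}o'\}$. Let $\mu$ be the law on $R$ of a sample before noise.

**Definition 4.** For $0<\alpha<1$, let $Q_\alpha$ be the following product distribution on $\Omega\times\Omega$. For each variable $X$, a pair of equal values has probability $(1-\alpha)/q_X$, and an ordered pair of distinct values has probability $\alpha/(q_X(q_X-1))$. Let $D_\alpha$ be the induced distribution on unordered pairs.

For every $D$ and $\alpha$ there is a $\sigma>0$ with

$$\mu(o,o')\ge\sigma\, Q_\alpha(o,o')\qquad\text{for all }(o,o')\in R. \tag{4}$$

If $D=D_\alpha$, then $\mu=Q_\alpha(\cdot\mid R)$ and we may take $\sigma=1$.

The next lemma turns errors on swaps into errors on distant pairs.

**Lemma 2.** *Let $c=(X,P)$ be a candidate with any table, and let $Y\notin U$, possibly $Y=X$. Let $F$ be the set of pairs in $R$ that differ on $Y$, are covered by $c$, and are predicted wrongly by $c$. Then*

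$$Q_\alpha(F)\ge \mathrm{err}(c)\,\frac{\alpha^2}{4}(1-\alpha)^{|U|}(1-\alpha/2)^{n-|U|}.$$

**Proof.** The *profile* of $(o,o')$ is the family $\pi$ of sets $\pi_Z=\{o[Z],o'[Z]\}$, $Z\in V$. All ordered pairs with profile $\pi$ have the same $Q_\alpha$-probability, and we call this common value the weight of $\pi$. The weight is a product over variables. For each variable, the factors of the singletons sum to $1-\alpha$, and those of the two-element sets sum to $\alpha/2$.

Call $\pi$ *admissible* if it has singletons on $U$ and two-element sets on $X$ and $Y$. The total weight $W$ of the admissible profiles satisfies

$$W\ge(\alpha/2)^2(1-\alpha)^{|U|}(1-\alpha/2)^{n-|U|}.$$

Draw an admissible $\pi$ with probability proportional to its weight. Then draw an outcome $z$ by choosing each $z[Z]$ independently and uniformly from $\pi_Z$. By independence and symmetry, $z[V\setminus\{X\}]$ is uniform and independent of $\pi_X$, which is a uniform two-element set. Together they specify a uniformly random $X$-swap. The table of $c$ is wrong on it with probability $\mathrm{err}(c)$.

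For each $Z$, let $o[Z]$ be the best and $o'[Z]$ the worst element of $\pi_Z$ in the order of $N_0$ given $z[Pa(Z)]$. We claim that $o\succ_{N_0}o'$. Pass from $o'$ to $z$ by changing the variables in topological order. Then pass from $z$ to $o$ by changing them in reverse topological order. Whenever a variable changes, its parents hold their values in $z$, so the change is improving. As $o\ne o'$, the claim follows.

We have $o[P]=z[P]$. So if the table is wrong on the random swap, then $(o,o')\in F$. Thus $\pi$ is the profile of a member of $F$ with probability at least $\mathrm{err}(c)$. Distinct profiles belong to distinct pairs, and hence $Q_\alpha(F)\ge W\,\mathrm{err}(c)$. ∎

**Theorem 1.** *Let $N_0$ be complete, acyclic and $k$-bounded. Let $N$ be the output of Algorithm 1 on $m\ge2d(d+1)$ samples from $RN(D,N_0,p)$, where $p<1/2$. Let $\alpha$ and $\sigma$ satisfy (4), and put*

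$$K=q^{2+\min(k,d)},\qquad \Phi=(1-\alpha)^d(1-\alpha/2)^{n-d},\qquad \Psi=\frac{2^{11}q^2(K+\ln H)}{\sigma\alpha^5\gamma^2\Phi\, m}.$$

*(a) If all domains have size $q$, then*

$$\mathbb E\,\mathrm{diff}(N_0,N)\le\frac{n-d}{2n}+\frac{\Psi}{n}.$$

*(b) If $d=n$, then for arbitrary domain sizes at most $q$ we have $\mathbb E\,\mathrm{diff}(N_0,N)\le\Psi$. Moreover, with $\lambda=\min_R\mu>0$,*

$$\Pr\big(\mathrm{diff}(N_0,N)>0\big)\le n(K+H)\exp\Big(-\frac{\lambda\gamma^2m}{16n(n+1)}\Big).$$

**Proof.** Fix round $i$ and condition on the earlier batches. Then $U$ is fixed, and so is the candidate $c^*=(Y,P)$ of Lemma 1. Put $\ell=d-i+1$, $\rho=(1-\alpha)/(1-\alpha/2)$, and

$$g=\frac{\gamma^2|A|}{4}\ge\frac{\gamma^2m}{16\ell(\ell+1)},\qquad \Lambda=\frac{\sigma\alpha^2}{4}(1-\alpha)^{i-1}(1-\alpha/2)^{n-i+1}=\frac{\sigma\alpha^2}{4}\Phi\rho^{-\ell}.$$

*Step 1: a moment bound.* Take two disjoint subsets of $R$, of $\mu$-measure $a$ and $b$. Give a sample the value $1$ on the first, $-1$ on the second and $0$ elsewhere, and change the sign if the sample is reversed by noise. The resulting variable $\zeta$ has $\mathbb E\zeta=\gamma(a-b)$ and $\mathbb E\zeta^2=a+b$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{-\gamma\zeta/2}\le1-\gamma^2(a-3b)/4$. The sum $Z$ of these values over a batch therefore satisfies

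$$\mathbb E\,e^{-\gamma Z/2}\le e^{-g(a-3b)}. \tag{5}$$

*Step 2: the table of $c^*$.* By Lemma 1, all pairs of $R$ in one cell of $c^*$ favor the same value. By (5) with $b=0$, the vote in a cell of measure $a$ is wrong or tied with probability at most $e^{-ga}$. Let $w$ be the $\mu$-measure of the covered pairs that $c^*$ predicts wrongly. There are at most $K$ cells, and $ae^{-ga}\le1/(eg)$. Hence

$$\mathbb E\,w\le K/(eg). \tag{6}$$

*Step 3: the chosen candidate.* Condition also on $A$. Among the pairs covered by both $c^*$ and $c$, let $a(c)$ be the measure of those where only $c^*$ is right. Let $b(c)$ be the measure of those where only $c$ is right, so that $b(c)\le w$. Every pair in the set $F$ of Lemma 2 is covered by $c^*$. With (4), this gives

$$\Lambda\,\mathrm{err}(c)\le a(c)+w. \tag{7}$$

Define

$$\Delta=\max_c\Big[g\big(a(c)-3b(c)\big)-\tfrac\gamma2T(c^*,c)\Big].$$

By (5), $\mathbb Ee^\Delta\le H$, so $\mathbb E\Delta\le\ln H$ by Jensen's inequality. Since $T(c,c^*)=-T(c^*,c)$, we have $\frac\gamma2\mathrm{score}(c^*)\le\Delta+3gw$.

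The chosen candidate $\hat c$ satisfies $T(c^*,\hat c)\le\mathrm{score}(\hat c)\le\mathrm{score}(c^*)$. Therefore

$$g\big(a(\hat c)-3w\big)\le\Delta+\tfrac\gamma2T(c^*,\hat c)\le2\Delta+3gw.$$

By (7), $\Lambda\,\mathrm{err}(\hat c)\le7w+2\Delta/g$. Taking expectations and using (6),

$$\mathbb E\,\mathrm{err}(\hat c)\le\frac{3(K+\ln H)}{g\Lambda}\le\frac{192(K+\ln H)}{\sigma\alpha^2\gamma^2\Phi\,m}\,\ell(\ell+1)\rho^{\ell}. \tag{8}$$

*Step 4: summing over rounds.* An intransitive row is wrong on at least one pair of values under every assignment to the other variables that extends it. So line 07 multiplies the error by at most $\binom q2\le q^2/2$. Also $1-\rho\ge\alpha/2$, so

$$\sum_{\ell\ge1}\ell(\ell+1)\rho^\ell=\frac{2\rho}{(1-\rho)^3}\le\frac{16}{\alpha^3}.$$

By (8), the expected error fractions of the $d$ chosen variables sum to at most $\Psi$. Every other variable has expected error fraction exactly $1/2$. This proves (a) and the first claim of (b).

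*Step 5: exact recovery.* Every cell of $c^*$ contains a swap and so has measure at least $\lambda$. Hence $w=0$ except with probability at most $Ke^{-g\lambda}$.

Suppose $w=0$, so that $b(c)=0$ for all $c$. If $a(c)=0$, then $T(c^*,c)=0$. If $a(c)>0$, then $a(c)\ge\lambda$, and (5) gives $T(c^*,c)>0$ except with probability at most $e^{-g\lambda}$. Outside these exceptional events, $c^*$ has score zero and every $c$ with $a(c)>0$ has positive score. Thus $a(\hat c)=0$, and $\mathrm{err}(\hat c)=0$ by (7). A union bound over the $n$ rounds completes the proof. ∎

Part (b) with $k=n-1$ gives the convergence (1) for every complete acyclic target. Part (a) shows that stopping early saves samples.

**Definition 5.** Let all domains have size $q$, and let $0<\alpha\le1-1/q$ and $0\le p<1/2$. Then $m^*$ is the least $m$ for which some randomized learner, given $m$ samples from $RN(D_\alpha,N_0,p)$, has $\mathbb E\,\mathrm{diff}(N_0,N)\le\varepsilon$ for every complete acyclic $k$-bounded $N_0$.

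**Corollary 1.** *In the setting of Definition 5, let $h$ and $M$ be as in (2), with $3\le h\le n-1$. Algorithm 1 with $d=\lceil h\rceil+1$ shows that*

$$m^*\le C_q\,\alpha^{-5}(1-2p)^{-2}M\ln n.$$

**Proof.** We have $d\le n$ and $(n-d)/(2n)\le\varepsilon-1/(2n)$. It therefore suffices to make $\Psi\le1/2$, with $\sigma=1$.

Since $d\le h+2$ and $1-\alpha\ge1/q$, we have $K/\Phi\le q^6M$. By (3), $\ln H\le K\ln n$. So the stated sample size gives $\Psi\le1/2$ for a suitable $C_q$. It also gives $m\ge2d(d+1)$, because $M\ge e^{\alpha h}\ge\alpha^2h^2/2$. ∎

## 5. Comparison with other learners

In this section we work in the setting of Definition 5, with $3\le h\le n-1$, and write $Q=Q_\alpha$. Put

$$j=\lfloor h\rfloor-1\ge2,\qquad s=n-j\ge2\varepsilon n+1.$$

### 5.1. A family of hard CP-nets

We build nets in which most comparable pairs say nothing about the tables of $s$ of the variables.

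All domains are $\{0,\dots,q-1\}$. We use only the *increasing* order, in which larger values are better, and its reverse. Every improving flip then splits into improving *steps* that change a value by one.

Fix integers $r\ge2$ and $1\le\kappa\le j$, and let $t=j-\kappa+1$. The *core* variables $X_1,\dots,X_j$ have parents

$$Pa(X_i)=\{X_l:\ l\ge1,\ \ \min(i,t)-r\le l<i\}.$$

In particular, the $r$ variables preceding $X_i$ are parents, as far as they exist. The order of $X_i$ is increasing if the sum of its parents' values is even, and reversed otherwise. For a core assignment $u$, let $\mathrm{rk}_i(u)\in\{0,\dots,q-1\}$ be the rank of $u_i$ in its current order, with $0$ the worst.

Let $v(u)=(u_t,\dots,u_{j-1})$. Define the Gray code index

$$G(v)=\sum_{i=t}^{j-1}q^{\,j-1-i}\,\mathrm{rk}_i(0,\dots,0,v),$$

where the ranks are computed with $X_1,\dots,X_{t-1}$ set to $0$. The digits determine $v$ from left to right, so $G$ is a bijection onto $\{0,\dots,q^{\kappa-1}-1\}$.

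The remaining variables are the *leaves* $L_0,\dots,L_{s-1}$, each with parents $X_t,\dots,X_j$. Given an array $\theta$ of bits, the order of $L_l$ is increasing if

$$u_j+\theta_{l,\lfloor(G(v(u))+l)/s\rfloor}$$

is even, and reversed otherwise. When $G$ changes by one, exactly one leaf changes the bit that it reads.

Call this net $N_\theta$, and let $R_\theta=\{(o,o'):o\succ_{N_\theta}o'\}$. The net is complete and acyclic, and its indegree is at most $\min(j,\ r+\kappa-1)$.

For a pair $(u,u')$ of core assignments, define recursively

$$F_i=\sum_{X_l\in Pa(X_i)}f_l,\qquad f_i=(q-1)F_i+\mathrm{rk}_i(u)-\mathrm{rk}_i(u'). \tag{9}$$

A pair with all $f_i\ge0$ is *live* if $f_j\ge1$ and *dead* if $f_j=0$. A *completion* of $(u,u')$ is a pair of outcomes extending $u$ and $u'$.

**Lemma 3.**

*(a) A sequence of improving steps from $u'$ to $u$ moves each $X_i$ at most $f_i$ times. If $f_1,\dots,f_i\ge0$, there is such a sequence on $X_1,\dots,X_i$ that moves each $X_l$ exactly $f_l$ times.*

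*(b) Every pair in $R_\theta$ has a live or dead core. All completions of a live pair lie in $R_\theta$, for every $\theta$.*

*(c) For a dead pair, the set of completions in $R_\theta$ depends on a fixed set of at most $s+1$ bits of $\theta$. Its $Q$-probability, given the core pair, is at most $(1-\alpha/2)^{s-1}$.*

**Proof.** (a) A step of $X_i$ raises its rank by one. A step of a parent reverses its order, and so lowers its rank by at most $q-1$. The first claim follows from (9) by induction on $i$.

For the second claim, insert steps of $X_i$ into a sequence for $X_1,\dots,X_{i-1}$. If $F_i=0$, the order of $X_i$ is constant and exactly $f_i$ steps are needed. If $F_i\ge1$, raise $X_i$ to its best value before each of the $F_i$ parent steps. Each parent step makes that value the worst. After the last one, raise $X_i$ to $u_i$. The number of steps is

$$(q-1-\mathrm{rk}_i(u'))+(F_i-1)(q-1)+\mathrm{rk}_i(u)=f_i.$$

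(b) The first claim follows from (a). For a live pair, take a core sequence that contains a step of $X_j$. Just before that step, raise every leaf to its best value. The step reverses the order of every leaf, after which each leaf can move to any value.

(c) If $f_j=0$, then $F_j\le1$ by (9). By (a), along any sequence from $u'$ to $u$ the variable $X_j$ is constant and $v$ changes at most once. The leaves therefore read only the bits selected by $v(u')$ and $v(u)$.

Suppose $v(u)\ne v(u')$. Then $f_t+\dots+f_{j-1}=1$, and every parent of $X_j$ before $X_t$ has $f_l=0$. These variables are also the parents before $X_t$ of each $X_i$ with $i\ge t$, and they take equal values in $u$ and $u'$. So for $t\le i\le j$ we have $F_i=f_t+\dots+f_{i-1}$. For $t\le i<j$, (9) now gives $F_{i+1}=qF_i+\mathrm{rk}_i(u)-\mathrm{rk}_i(u')$. Hence

$$1=F_j=\sum_{i=t}^{j-1}q^{\,j-1-i}\big(\mathrm{rk}_i(u)-\mathrm{rk}_i(u')\big)=\pm\big(G(v(u))-G(v(u'))\big).$$

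The sign is determined by the parity of the sum of the values of the parents before $X_t$.

Whether or not $v(u)=v(u')$, at least $s-1$ leaves thus read a single bit, and the remaining leaf reads at most two. Each of those $s-1$ leaves keeps one order, so it must end at a value at least as good as its initial value. For each leaf this event has probability $1-\alpha/2$, independently of the others. ∎

**Lemma 4.** *We have $Q(\text{live})\ge\alpha^2/2$ and*

$$Q(\text{dead})\le e^2(1-\alpha)^j(1+2\alpha q^{1-r})^j.$$

**Proof.** By (9), $F_i\ge2$ implies $f_i\ge1$. Since $r\ge2$, we obtain:

(∗) If $f_1,\dots,f_i\ge0$ and $f_{i-1},f_i\ge1$, then all later terms are at least $1$ and the pair is live.

The event that $u_1>u_1'$ and $u_2\ne u_2'$ has probability $\alpha^2/2$. On it, $f_1\ge1$ and $f_2\ge0$. Also $f_2\neq0$ by Lemma 3(a). The first claim follows from (∗).

Now take a dead pair. If $f_i\ge2$, then $i<j$ and $f_{i+1}\ge1$, contradicting (∗). If $f_l,f_i\ge1$ with $0<i-l<r$, then $i<j$ and $F_{i+1}\ge2$, which gives the same contradiction. So $f$ is the indicator of a set $I\subseteq\{1,\dots,j-1\}$ whose elements are at least $r$ apart.

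Fix such an $I$ and reveal the pairs $(u_i,u_i')$ in order. Given that the earlier terms of $f$ take their prescribed values, Lemma 3(a) and (9) bound the probability that $f_i$ does so.

- The value $f_i=0$ requires $u_i=u_i'$, which has probability $1-\alpha$.
- If $f_i=0$ and $F_i\ge1$, then also $\mathrm{rk}_i(u)=0$. The probability is at most $(1-\alpha)/q$.
- The value $f_i=1$ requires $u_i\ne u_i'$, and $u_i$ determines $u_i'$. The probability is at most $\alpha/(q-1)\le2\alpha(1-\alpha)$, since $1-\alpha\ge1/q$.

Each $i\in I$ is followed by $\min(r-1,j-i)$ indices of the second kind, and these runs are disjoint. Summing over $I$,

$$Q(\text{dead})\le(1-\alpha)^j\prod_{i=1}^{j-1}\big(1+2\alpha q^{-\min(r-1,\,j-i)}\big)\le(1-\alpha)^j(1+2\alpha q^{1-r})^j\prod_{a\ge1}(1+2q^{-a}).$$

The last product is at most $e^2$. ∎

Let $\theta^\beta$ denote $\theta$ with bit $\beta$ changed, and put

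$$\delta_\beta=\max\{Q(R_\theta\setminus R_{\theta^\beta}),\ Q(R_{\theta^\beta}\setminus R_\theta)\}.$$

By Lemma 3, only dead core pairs contribute to $\delta_\beta$, and each contributes for at most $s+1$ bits. For every $\theta$, we therefore have

$$Q(R_\theta)\ge\frac{\alpha^2}2,\qquad \sum_\beta\delta_\beta\le(s+1)(1-\alpha/2)^{s-1}Q(\text{dead}). \tag{10}$$

The next lemma is Assouad's argument [13] for this family. We write TV for total variation distance.

**Lemma 5.** *Suppose that a learner receives $m$ independent observations of law $\nu_\theta$ and has $\mathbb E\,\mathrm{diff}(N_\theta,N)\le\varepsilon$ for all $\theta$. Let $\Gamma=\max_\theta\sum_\beta\mathrm{TV}(\nu_\theta,\nu_{\theta^\beta})$. Then $m\ge q^{\kappa-1}/(s\Gamma)$.*

**Proof.** Let $w_\beta$ be the fraction of all swaps whose orientation is set by bit $\beta$. Then $\sum_\beta w_\beta=s/n$. A bit is read by one leaf at no more than $s$ values of $G$, so $w_\beta\le sq^{1-\kappa}/n$.

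Any output is wrong on each such swap for at least one of $\theta$ and $\theta^\beta$. So the expected error fractions on these swaps under $\theta$ and under $\theta^\beta$ sum to at least $1-m\,\mathrm{TV}(\nu_\theta,\nu_{\theta^\beta})$. Multiply by $w_\beta/2$, sum over $\beta$ and average over $\theta$. This gives

$$\varepsilon\ge\frac{s-m\,s\,q^{1-\kappa}\,\Gamma}{2n}.$$

The claim follows since $s-2\varepsilon n\ge1$. ∎

### 5.2. Comparison with arbitrary learners

**Theorem 2.** *In the setting of Definition 5, let $k\ge2$ and $3\le h\le n-1$. For every noise level, including $p=0$,*

$$m^*\ge c_q\,\alpha^2n^{-3}(1+2\alpha q^{1-k})^{-h}M.$$

**Proof.** For any events $E$ and $E'$ of positive probability,

$$\mathrm{TV}\big(Q(\cdot\mid E),Q(\cdot\mid E')\big)=\frac{\max\{Q(E\setminus E'),Q(E'\setminus E)\}}{\max\{Q(E),Q(E')\}}.$$

Noise cannot increase total variation. So the laws of one sample satisfy $\mathrm{TV}(\nu_\theta,\nu_{\theta^\beta})\le2\delta_\beta/\alpha^2$. Provided the nets $N_\theta$ are $k$-bounded, (10) and Lemmas 4 and 5 give

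$$m^*\ge\frac{\alpha^2\,q^{\kappa-1}}{4e^2s(s+1)\,(1+2\alpha q^{1-r})^{j}\,(1-\alpha)^j(1-\alpha/2)^s}. \tag{11}$$

If $k\ge j$, take $\kappa=j$ and $r=n$. If $k<j$, take $r=\min(k,1+\lceil\log_qn\rceil)$ and $\kappa=k-r+1$. In both cases the nets are $k$-bounded, and $q^\kappa\ge q^{\min(k,j)}/(qn)$. Also, either $r=k$ or $q^{1-r}\le1/n$, so

$$(1+2\alpha q^{1-r})^j\le e^2(1+2\alpha q^{1-k})^h.$$

Finally, $0\le h-j\le2$ and $1-\alpha\ge1/q$. Replacing $j$ by $h$ and $s$ by $n-h$ in the remaining exponents of (11) therefore costs a factor depending only on $q$. ∎

### 5.3. Comparison with swap based learners

Call a learner *swap based* if it sees its sample only after every comparison other than a swap has been replaced by a blank. This is what results from applying any method designed for swaps to the swaps in the sample.

**Theorem 3.** *Under the assumptions of Theorem 2, a swap based learner that has expected difference at most $\varepsilon$ on every complete acyclic $k$-bounded target needs*

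$$m\ge c_q\,\alpha^3n^{-3}\,\frac{q^{\min(k,h)}}{(1-\alpha)^n}=c_q\,\alpha^3n^{-3}M\Big(\frac{1-\alpha/2}{1-\alpha}\Big)^{2\varepsilon n}.$$

**Proof.** Take $r=2$ and $\kappa=\min(k-1,j)$, so that the nets $N_\theta$ are $k$-bounded. The swaps in $R_\theta$ all have the same $Q$-probability, and their total is $\eta=n(\alpha/2)(1-\alpha)^{n-1}$.

Changing bit $\beta$ reverses a fraction $w_\beta$ of the swaps and changes the normalization. For the laws of one observation with blanks, the triangle inequality gives

$$\mathrm{TV}(\nu_\theta,\nu_{\theta^\beta})\le\frac{\eta\, w_\beta}{Q(R_\theta)}+\eta\,\Big|\frac1{Q(R_\theta)}-\frac1{Q(R_{\theta^\beta})}\Big|\le\frac{2\eta\, w_\beta}{\alpha^2}+\frac{4\eta\,\delta_\beta}{\alpha^4}.$$

By (10), $\sum_\beta\delta_\beta\le s+1\le n$. Hence $\Gamma\le6n\eta/\alpha^4=3n^2(1-\alpha)^{n-1}/\alpha^3$. Lemma 5 gives the claim, since $\kappa\ge\min(k,h)-2$ and $1-\alpha\ge1/q$. ∎

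### 5.4. The resulting rates

**Corollary 2.** *In the setting of Definition 5, fix $q$, $p<1/2$ and $\varepsilon\in(0,1/2)$. Let $n\to\infty$, with $1/n\le\alpha\le1-1/q$.*

*(a) If $k\ge1+\log_qn$, then $m^*$ equals $M$ up to a factor polynomial in $n$. In particular, for uniform pairs and no indegree bound, $m^*$ is within a polynomial factor of*

$$q^{2n}\Big(\frac{q(q+1)}2\Big)^{-2\varepsilon n}.$$

*(b) If $k\to\infty$, then $m^*=Me^{o(n)}$.*

*(c) If $k\ge2$ is fixed, then $m^*$ is polynomially bounded in $n$ if and only if $\alpha n=O(\log n)$. In that case Algorithm 1 also runs in polynomial time.*

**Proof.** Parts (a) and (b) follow from Corollary 1 and Theorem 2, since $(1+2\alpha q^{1-k})^h\le\exp(2nq^{1-k})$.

For (c), we have $M\le q^ke^{q\alpha n}$. Sufficiency then follows from Corollary 1 and Section 4.5. For necessity, note that $(1+2\alpha q^{1-k})(1-\alpha)\le1$. Theorem 2 therefore gives $m^*\ge c_qn^{-5}e^{\varepsilon\alpha n}$. ∎

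Table 1 lists the rates for binary variables and uniform pairs.

**Table 1.** Worst-case sample sizes for fixed $p$ and $\varepsilon$, up to factors $e^{o(n)}$.

| Indegree bound | Algorithm 1, and lower bound for all learners | Lower bound for swap based learners |
|---|---|---|
| None | $(4/9^{\varepsilon})^n$ | $4^{(1-\varepsilon)n}$ |
| $k\to\infty$, $k=o(n)$ | $\big(2\,(4/9)^{\varepsilon}\big)^n$ | $2^n$ |

## 6. Conclusion

For complete acyclic CP-nets, we have replaced convergence in mean by a finite-sample bound. Under uniformly drawn comparisons, with fixed domain size, noise level and accuracy, its exponent is optimal whenever the indegree bound tends to infinity. No swap based learner attains that exponent.

Three questions remain open. For constant $k\ge2$, the bases of our upper and lower bounds can differ by a factor of up to $1+2\alpha q^{1-k}$. We have not shown that the factor $(1-2p)^{-2}$ is necessary. Finally, Lemma 2 uses complete tables, so incomplete CP-nets need a different argument.
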